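\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Long-Run Coalitional Stability\\ in the Dynamic Matching of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When workers are tried out before being matched to tasks for good, they can
manipulate both their trial performance and their reported preferences. Ahuja
and van der Schaar study such a market, with quadratic payments and costs and
limit-of-means utilities. Their main theorem says that the equilibrium of their
mechanism is long-run coalitionally stable if, on each task, more productive
workers have lower costs and larger maximum efforts. We prove it by a short
extremal argument. The hypothesis aligns the preferences of the two sides, so
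the most valuable pair in a profitable deviation leads to a still more valuable
one. The only fact about matching that is needed is the stability of the
Gale--Shapley outcome; strategy-proofness is not used. We also give short,
self-contained proofs of their theorems on dominance, uniqueness and revenue,
each under its original hypotheses.
\end{abstract}

\section{Introduction}

\textbf{Motivation.}
An employer who tries out a worker sees her output but not her effort. A group
of workers can therefore influence both inputs of a matching algorithm: their
own lists, by misreporting, and the employers' rankings, by shirking. Workers
and employers can also leave the platform and deal directly. Ahuja and van der
Schaar \cite{AS} call an equilibrium \emph{long-run coalitionally stable} if no
deviation of these kinds benefits every member of a coalition. They establish
this property for a mechanism that tries each worker once on each task and then
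runs the Gale--Shapley (G-S) algorithm \cite{GS}. Their hypothesis
(Assumption~\ref{a1} below) is that productivity, low cost and maximum effort
order the workers in the same way on each task.

\textbf{Problem overview and contributions.}
Our aim is a direct proof of this theorem, which is Theorem~\ref{t2} both here
and in the arXiv version of \cite{AS}.

a. We observe that Assumption~\ref{a1} aligns the two sides: among the workers
who can profit from a task, those who can produce more on it can also earn more
from it. So if a worker would gain by moving to another task, the equilibrium
holder of that task earns even more there. Applying this to the most valuable
pair of a deviation proves the theorem. The proof, in Appendix~\ref{p2}, is
independent of the other three theorems. It also works for any stable matching
rule in place of G-S.

b. For completeness, we prove the other three theorems of \cite{AS} under their
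original hypotheses. The only result quoted without proof in this paper is the
rearrangement inequality, which is used for the revenue theorem.

\textbf{Prior work.}
The proof of Theorem~\ref{t2} in \cite{AS} has four layers: the
strategy-proofness theorem of Roth \cite{Roth}; a case analysis showing that
more assessment effort never hurts; a computation of pairwise stability; and an
argument that returns the members of a coalition to their equilibrium strategies
one at a time. We know of no later proof. For coalitions of workers, a standard
alternative would be to combine the group strategy-proofness theorem of Dubins
and Freedman \cite{DF} with an argument for respect of improvements in the style
of Balinski and S\"onmez \cite{BS}, or to use Hwang's blocking lemma
\cite{GSo}. All of these routes rest on an incentive theorem or blocking lemma
for the worker-optimal matching. Ours needs neither. Table~\ref{tab} summarizes
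the comparison.

Looking at a best pair is a familiar device when preferences are aligned. It
underlies the results on existence and uniqueness of stable outcomes in
\cite{FS,Eeck,Clark}; see also \cite{ALMO,NY} and the review in \cite{ERS}.
A general link between unique stable outcomes and incentives is due to S\"onmez
\cite{Son}. What we add is that the model of \cite{AS} has this structure under
Assumption~\ref{a1}, and that the device handles shirking, misreporting and exit.

Our proofs of the other three theorems are closer to earlier work.
Lemma~\ref{count} is a consequence of the blocking lemma. Its proof adapts the
last-proposal argument of Gale and Sotomayor \cite{GSo}, with one count in place
of the usual two cases. The uses of the pigeonhole principle for uniqueness and
of rearrangement for revenue come from \cite{AS}.

\begin{table}[ht]
\centering
\caption{Routes to long-run coalitional stability under Assumption~\ref{a1}}
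\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Route & Matching theory used & Further steps\\ \hline
\cite{AS} & Stability, strategy-proofness &
Effort monotonicity, replacement, exit\\ \hline
Via \cite{GSo} & Stability, blocking lemma & Comparison of scores, exit\\ \hline
This paper & Stability & Alignment, a maximal pair in each of two cases\\ \hline
\end{tabular}
\end{table}

\section{Dynamic matching mechanism design}

The model, the mechanism and the four theorems in this section are those of
\cite{AS}. We write $a^+=\max\{a,0\}$.

\subsection{Model and problem formulation}

A planner matches $N$ workers one-to-one with $N$ clients in each time slot
$t=0,1,\dots$. Each client owns one task, and we identify the two.

\textbf{Qualities, productivities and efforts.}
Task $x$ has quality $g(x)$, where $0<g(1)<\dots<g(N)$. On task $x$, worker $i$
has productivity $F(i,x)\in[f^{min},f^{max}]$, with $f^{min}>0$, and a
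nonnegative cost coefficient $C(i,x)\in[c^{min},c^{max}]$. The productivities on
any one task are distinct. The worker privately chooses an effort
$e\in\{0,\delta,\dots,e^{max}_{ix}\}$. It costs her $C(i,x)e^2$, and yields output
$z=F(i,x)e$ and revenue $g(x)z$.

\textbf{Payments and the stage game.}
The client pays $\alpha g(x)z^2$, where $0<\alpha\le 1/(2W^{max})$ and $W^{max}$
bounds all outputs. There are no side payments. Define
\[
J(i,x)=\alpha F(i,x)^2g(x)-C(i,x),\qquad \phi(z)=z-\alpha z^2 .
\]
The worker's stage utility is $J(i,x)e^2$ and the client's is $g(x)\phi(z)$.
At full effort, the worker's output and utility are
\[
w(i,x)=F(i,x)e^{max}_{ix},\qquad u(i,x)=J(i,x)(e^{max}_{ix})^2 .
\]
Since $\phi$ increases on $[0,W^{max}]$, in any slot in which $i$ works for $x$,
\begin{equation}\label{stage}
\text{$i$ earns at most }u(i,x)^+,\qquad
\text{$x$ earns between $0$ and }g(x)\phi(w(i,x)).
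\end{equation}

\textbf{Strategies and long-run utilities.}
At the outset each agent either participates or \emph{leaves}. Clients make no
other choice. A worker's strategy also specifies her efforts and reports as
functions of her own history of tasks, actions, payments and costs. Agents who
leave may work with one another under the same payment rule, and we allow them to
change partners at will. An unmatched agent earns $0$.

An agent's \emph{payoff} is the limit of the means of her stage utilities, and
long-run revenue is defined in the same way. As in \cite{AS}, these limits are
taken to exist; lower limits would serve equally well. A matching rule is
\emph{long-term} if its matching is eventually constant along every history.
Finitely many slots do not affect a payoff, so under such a rule the bounds
\eqref{stage} hold for the payoffs of each final pair.

\begin{definition}[Long-run coalitional stability]
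A joint strategy is long-run coalition-stable if no nonempty set $\mathcal X$ of
workers and clients can change its strategies, while the others keep theirs, so
that every member of $\mathcal X$ gets a strictly larger payoff.
\end{definition}

\textbf{Planner's problem.}
The planner seeks a long-term rule and a joint strategy with the largest total
long-run revenue on the platform. The joint strategy must give every agent a
nonnegative payoff, be an equilibrium, and be long-run coalition-stable.

\subsection{The mechanism and its properties}

\textbf{Matching rule.}
The FILI (``first impression is the last impression'') rule has three phases.
\begin{enumerate}
\item \textbf{Assessment.} On a fixed schedule, each worker performs each task
once. We call her output on task $x$ her \emph{score} on $x$.
\item \textbf{Reporting.} Each worker submits a strict list of all tasks. Each
task ranks the workers by score, with ties broken in a fixed order.
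\item \textbf{Operation.} The planner runs G-S and keeps the outcome forever. In
each round of G-S, every worker proposes to the first task on her list that has
not rejected her. Every task holds its best proposer and rejects the others. The
algorithm ends when no one is rejected.
\end{enumerate}

A worker only moves down her list, and a task that rejects her holds a worker it
ranks higher from then on. Hence the algorithm ends, it matches every worker if
there are at least as many tasks as workers, and its outcome is stable \cite{GS}:
\begin{quote}
\textbf{(St)} If worker $i$ lists task $x$ above her final task, then $x$ ranks
its final worker above $i$. In particular, that worker's score on $x$ is at least
that of $i$.
\end{quote}

\textbf{Equilibrium analysis.}
The \emph{true list} $\succ_i$ of worker $i$ orders the tasks by decreasing
$u(i,x)$, with ties broken in any fixed way. Under the MTBB (maximum, truthful,
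bang-bang) strategy she works at full effort in the first two phases, so she
scores $w(i,x)$ and learns $u(i,x)$. She reports $\succ_i$. On her final task $x$
she always works at full effort if $u(i,x)>0$, and never works otherwise. Thus
\begin{equation}\label{mtbb}
\text{her payoff is }u(i,x)^+,\qquad
\text{and if $u(i,x)>0$, that of $x$ is }g(x)\phi(w(i,x)).
\end{equation}
The \emph{bang-bang equilibrium} (BBE) is the joint strategy in which everyone
participates and all workers play MTBB. As in \cite{AS}, dominance in
Theorem~\ref{t1} and uniqueness in Theorem~\ref{t3} refer to the game among the
workers when all clients participate.

\begin{theorem}[Dominance]\label{t1}
Under FILI, MTBB is a best response to all strategies of the other workers, and
the BBE is an equilibrium.
\end{theorem}

\textbf{Assumptions.}
Each remaining theorem uses only the assumptions that it names.

\begin{assumption}\label{a1}
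For all workers $i,k$ and tasks $x$,
\[
F(k,x)>F(i,x)\iff C(k,x)<C(i,x)\iff e^{max}_{kx}>e^{max}_{ix}.
\]
\end{assumption}

\begin{assumption}\label{a2}
$F(i,x)$, $C(i,x)$ and $e^{max}_{ix}$ do not depend on $x$. In this case we write
$F(i)$, $C(i)$, $e^{max}_i$ and $w_i=F(i)e^{max}_i$.
\end{assumption}

\begin{assumption}\label{a3}
Every task $x$ is either \emph{high}, with $g(x)>c^{max}/(\alpha (f^{min})^2)$,
or \emph{low}, with $g(x)<c^{min}/(\alpha (f^{max})^2)$.
\end{assumption}

\begin{theorem}[Main theorem: long-run stability]\label{t2}
Under Assumption~\ref{a1}, the BBE of FILI is long-run coalition-stable.
\end{theorem}

\begin{theorem}[Uniqueness]\label{t3}
Under Assumptions~\ref{a1} and~\ref{a2}, every equilibrium of FILI gives each
worker her BBE payoff.
\end{theorem}

\begin{theorem}[Revenue]\label{t4}
Under Assumptions~\ref{a2} and~\ref{a3}, FILI with the BBE solves the planner's
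problem.
\end{theorem}

The four proofs appear in order in the Appendix.

\section{Extensions}

\textbf{Other stable rules.}
The proof of Theorem~\ref{t2} uses G-S only through (St). So under
Assumption~\ref{a1}, the joint MTBB strategy remains long-run coalition-stable if
the planner uses any other rule that selects a matching of all workers satisfying
(St). Client-proposing G-S is one example.

\textbf{Indifferent accomplices.}
Suppose that Assumption~\ref{a1} holds and that no worker has the same positive
value of $u$ on two tasks. Then a coalition of workers that stays on the platform
cannot make one member gain without making another lose. Indeed, in Case~2 of
Appendix~\ref{p2}, one gaining member is enough to make the maximum positive.
Strict gains are otherwise used only to show that $k\in\mathcal X$ implies
$k\in\mathcal G$. If $k$ merely does not lose, then $u(k,\nu(k))\ge u(k,x)>0$.
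The first inequality is strict because $\nu(k)\ne x$, so again $k\in\mathcal G$.

\section{Conclusion}

Under Assumption~\ref{a1}, the single function $u$ orders the profitable matches
for both sides of the market. Long-run coalitional stability then follows from
ordinary stability by maximizing $u$ over the pairs involved in a deviation. The
incentive theory of deferred acceptance is not needed for it.

\appendices

\section{Proof of Theorem \ref{t1}}\label{p1}

\begin{lemma}\label{count}
Let G-S, with at least as many tasks as workers, produce $\mu$ from some lists and
scores. Let it produce $\nu$ after a nonempty set $\mathcal X$ of workers change
their lists and weakly lower their own scores. Then some $i\in\mathcal X$ does not
have $\nu(i)$ above $\mu(i)$ on her original list.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal G$ be the set of all workers $i$ whose original list has $\nu(i)$
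above $\mu(i)$, and suppose that $\mathcal X\subseteq\mathcal G$. In the original
run, each $i\in\mathcal G$ is rejected by $\nu(i)$. Stop at the end of the round
in which the last of these rejections occurs. Each of the $|\mathcal G|$ tasks
$\nu(i)$, $i\in\mathcal G$, now holds a worker it ranks above $i$. Some member of
$\mathcal G$ has just been rejected and is held by no task. So one of these tasks,
$x=\nu(i)$, holds a worker $k\notin\mathcal G$.

Worker $k$ lists $x$ weakly above $\mu(k)$, and $\mu(k)$ weakly above
$\nu(k)\ne x$. Since $k\notin\mathcal X$, her list and scores are the same in the
second run, while the score of $i$ has not risen. So in that run $k$ lists $x$
above $\nu(k)$, and $x$ ranks $k$ above $i$. This contradicts (St) for $\nu$.
\end{IEEEproof}

Fix the strategies of the workers other than $i$. Their scores and lists do not
depend on her efforts or her report, which they do not observe. Let $x$ be her
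final task under MTBB, and $y$ her final task under any other strategy in which
she participates. MTBB gives her the largest possible scores, so
Lemma~\ref{count} with $\mathcal X=\{i\}$ gives $u(i,y)\le u(i,x)$. By
\eqref{stage} and \eqref{mtbb}, the other strategy pays no more than MTBB. Leaving
pays $0\le u(i,x)^+$. Hence MTBB is a best response. A client's BBE payoff is
nonnegative by \eqref{stage}, and leaving alone pays $0$. So the BBE is an
equilibrium. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t2}}\label{p2}

This proof uses only Assumption~\ref{a1}, \eqref{stage}, \eqref{mtbb} and (St).

\begin{lemma}[Alignment]\label{align}
Under Assumption~\ref{a1}, if $k\ne i$, $w(k,x)\ge w(i,x)$ and $u(i,x)>0$, then
\begin{equation}\label{better}
w(k,x)>w(i,x)\quad\text{and}\quad u(k,x)>u(i,x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The more productive of the two workers on $x$ also has the larger maximum effort,
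and so the strictly larger $w$. She must therefore be $k$. She has the lower cost
as well, so $J(k,x)>J(i,x)>0$ and $u(k,x)>u(i,x)$.
\end{IEEEproof}

Let $\mu$ be the final matching of the BBE. The scores in the BBE are the numbers
$w(i,x)$, so (St) and Lemma~\ref{align} give the following.
\begin{quote}
$(*)$ If $x\succ_i\mu(i)$ and $u(i,x)>0$, then $k=\mu^{-1}(x)$ satisfies
\eqref{better}.
\end{quote}
Suppose that every member of a nonempty coalition $\mathcal X$ gains from a
deviation. Their new payoffs are positive, since BBE payoffs are nonnegative.

\textbf{Case 1: someone leaves.}
A positive payoff requires a partner, so both workers and clients leave. Choose a
leaving worker $i$ and a leaving client $x$ with $u(i,x)$ largest. Worker $i$
earns at most $u(i,x)^+$ in every slot, and she gains, so
$u(i,x)>u(i,\mu(i))^+$. By $(*)$, the worker $k=\mu^{-1}(x)$ has
$u(k,x)>u(i,x)>0$. Hence the BBE payoff of $x$ is $g(x)\phi(w(k,x))$. Since $x$
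gains, \eqref{stage} shows that some leaving worker $j$ has $w(j,x)>w(k,x)$. By
Lemma~\ref{align},
\[
u(j,x)>u(k,x)>u(i,x),
\]
contrary to the choice of $(i,x)$.

\textbf{Case 2: no one leaves.}
Then $\mathcal X$ contains a worker, since otherwise play is unchanged. Let $\nu$
be the new final matching, and put $\mathcal G=\{i:\nu(i)\succ_i\mu(i)\}$. Every
worker $i\in\mathcal X$ has $u(i,\nu(i))>u(i,\mu(i))^+$, and so belongs to
$\mathcal G$. Choose $i\in\mathcal G$ with $u(i,\nu(i))$ largest; this value is
positive. Put $x=\nu(i)$ and $k=\mu^{-1}(x)$. By $(*)$, \eqref{better} holds.

We claim that $k\in\mathcal G$. We have seen this if $k\in\mathcal X$. Otherwise
$k$ plays MTBB, so she reports $\succ_k$, and her score $w(k,x)>w(i,x)$ exceeds
any score of $i$ on $x$. By (St) for $\nu$, she does not list $x$ above $\nu(k)$.
As $\nu(k)\ne x=\mu(k)$, the claim follows. But now
\[
u(k,\nu(k))\ge u(k,x)>u(i,x)=u(i,\nu(i)),
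\]
contrary to the choice of $i$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t3}}

By Assumptions~\ref{a1} and~\ref{a2}, we can number the workers so that $F(i)$,
$e_i^{max}$ and $w_i$ strictly increase and $C(i)$ decreases. Let $m$ be the
largest index with $u(m,m)\le0$, or $0$ if there is none. Then $u(i,x)\le0$ for
all $i,x\le m$, because $u(i,x)>0$ would imply $u(m,m)\ge u(i,x)>0$.

Let $i>m$. Then $u(i,i)>0$, and $u(i,x)$ strictly increases in $x$. By playing
MTBB, worker $i$ obtains a task $x\ge i$ whatever the others do. For otherwise,
by (St), the $N-i+1$ tasks $i,\dots,N$ would all go to other workers with scores
at least $w_i$, and only $N-i$ other workers can reach such a score.

So in an equilibrium with final matching $\nu$, every $i>m$ earns at least
$u(i,i)>0$. She therefore participates, and $\nu(i)\ge i$ by \eqref{stage}.
Descending from $i=N$ gives $\nu(i)=i$ for all $i>m$, so each such worker earns
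exactly $u(i,i)$. A worker $i\le m$ either leaves or gets a task $x\le m$, so she
earns at most $0$. She earns exactly $0$, since she can always secure it. Thus
all equilibria give the workers the same payoffs, and the BBE is an equilibrium by
Theorem~\ref{t1}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t4}}

By Assumption~\ref{a3}, every worker has $J(i,x)>0$ on high tasks and $J(i,x)<0$
on low tasks. Put $\hat g(x)=g(x)$ for high $x$ and $\hat g(x)=0$ for low $x$, so
that $\hat g$ is nondecreasing. For a matching $\nu$, put
$R(\nu)=\sum_i w_i\hat g(\nu(i))$. Note that $u(i,x)$ strictly increases in $x$ if
$w_i>0$, and vanishes if $w_i=0$.

\textbf{Upper bound.}
Take any long-term rule and any joint strategy with nonnegative payoffs. Let $\nu$
be the final matching, completed arbitrarily if some agents leave. A worker whose
final task is low has mean squared effort $0$, since otherwise her payoff would be
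negative. By the Cauchy--Schwarz inequality her mean effort is also $0$. Hence the
long-run revenue is at most $R(\nu)$.

\textbf{Attainment.}
Let $\mu$ be the final matching of the BBE. By the definition of MTBB, the revenue
is $R(\mu)$. If $w_i>w_k$, then $\mu(i)>\mu(k)$; otherwise $i$ would list $\mu(k)$
above $\mu(i)$ and outscore $k$, contrary to (St). The rearrangement inequality
\cite{HLP} states that $\sum_i a_ib_{\sigma(i)}\le\sum_i a_ib_i$ for nondecreasing
real sequences $a,b$ and every permutation $\sigma$. It gives $R(\nu)\le R(\mu)$
for all $\nu$.

\textbf{Feasibility.}
The BBE has nonnegative payoffs and is an equilibrium by Theorem~\ref{t1}. Since
Assumption~\ref{a1} is not in force, we check coalitional stability separately.
A profitable coalition in which no one leaves must contain a worker, and it is
ruled out by Lemma~\ref{count}, \eqref{stage} and \eqref{mtbb}. If someone leaves
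and all members gain, let $i$ be a leaving worker with $w_i$ largest, and $x$ the
leaving client with $g(x)$ largest. Since $i$ gains, $u(i,x)>u(i,\mu(i))^+$. So
$x$ is high, and by (St) the worker $k=\mu^{-1}(x)$ has $w_k\ge w_i>0$. Then $x$
earns $g(x)\phi(w_k)$ in the BBE, and by \eqref{stage} no leaving worker can give
her more. This is a contradiction. \hfill$\blacksquare$

\end{document}
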